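# Fair Agreement Maximization without SDP Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract**

In `Fair-Max-Agreement` one partitions a vertex-colored signed graph into clusters that all have the same color proportions, so as to maximize the weight of the edges that agree with their signs. Schwartz and Zats [APPROX'22] gave a bicriteria approximation for general weighted graphs. For color ratios $p_1:\ldots:p_k$ it achieves a factor of $(0.591-\varepsilon)(1-\sum_i p_i/n)$, with an additive error of $\varepsilon n$ in the color counts. Their proof uses the Lasserre hierarchy, sticky Brownian motion, and the numerical solution of a partial differential equation. We give a short proof that needs none of these. It improves $0.591$ to $0.61$, and its randomized algorithm runs in time $n^{\mathrm{poly}(1/\varepsilon)}$ for any number of colors. When the number of colors and the ratios are fixed, we also obtain a $(0.61-\varepsilon)$-approximation with exact fairness. The idea is to add a quadratic penalty to the Goemans–Williamson relaxation. Either a random hyperplane rounds the penalized optimum well, or that optimum leads to a fractional clustering for which independent rounding works well.

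**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** Correlation Clustering, Fairness, Approximation Algorithms, Semi-Definite Programming

## 1 Introduction

An instance of `Correlation-Clustering` [8] is a graph $G=(V,E)$ on $n$ vertices, with weights $w:E\to\mathbb R_+$ and a partition $E=E^+\cup E^-$ of its edges. A clustering $\mathcal C$ is a partition of $V$ into any number of parts, and $\mathcal C(u)$ is the part containing $u$. The `Max-Agreement` objective is to maximize

$$\mathrm{val}(\mathcal C)\triangleq\sum_{(u,v)\in E^+:\ \mathcal C(u)=\mathcal C(v)}w(u,v)+\sum_{(u,v)\in E^-:\ \mathcal C(u)\ne\mathcal C(v)}w(u,v).$$

We study this objective under fairness constraints of the kind proposed by Chierichetti, Kumar, Lattanzi and Vassilvitskii [12]. The vertices are partitioned into color classes $V_1,\ldots,V_k$ with $|V_i|=mp_i$, where $p_1,\ldots,p_k$ are positive integers whose greatest common divisor is $1$. We write $P\triangleq\sum_i p_i$, so $m=n/P$. A clustering is *$\varepsilon$-fair* if each cluster $C$ has an integer $h\in\{1,\ldots,m\}$ such that

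$$\big||C\cap V_i|-hp_i\big|\le\varepsilon n\qquad\text{for all } i=1,\ldots,k.$$

It is *fair* if this holds with $\varepsilon=0$. `Fair-Max-Agreement` asks for a fair clustering of maximum value, and we denote this value by $OPT$. A bicriteria $(\alpha,\varepsilon)$-approximation returns an $\varepsilon$-fair clustering of value at least $\alpha\cdot OPT$.

The main algorithmic theorem of Schwartz and Zats [20, Theorem 4] gives, for every $0<\varepsilon<1-P/n$, a randomized bicriteria $((0.591-\varepsilon)(1-P/n),\varepsilon)$-approximation in time $O(n^{\mathrm{poly}(\log(k)/\varepsilon)})$. Its proof reduces to two clusters, solves a Lasserre relaxation, conditions the solution to lower its correlations, and applies the sticky Brownian rounding of [1]. The guarantee for a single edge comes from solving a family of Dirichlet problems numerically. A separate argument, based on the bisection algorithms of [7, 21], gives an exactly fair $0.609$-approximation for two colors in ratio $1:1$ [20, Theorem 3].

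### 1.1 Our Results and Techniques

We derive both results from one algorithm. In the two theorems below the fairness guarantee always holds. The guarantee on the value holds in expectation, and also with probability at least $1-e^{-n}$.

▶ **Theorem 1.** *For any number of colors $k\ge2$, any ratios $p_1:\ldots:p_k$, and any $0<\varepsilon<1-P/n$, there is a randomized bicriteria $((0.61-\varepsilon)(1-P/n),\varepsilon)$-approximation for `Fair-Max-Agreement` that runs in time $n^{\mathrm{poly}(1/\varepsilon)}$.*

This implies [20, Theorem 4], with a larger constant and an exponent that does not depend on $k$. For fixed ratios the error in the color counts can be removed by moving a few vertices.

▶ **Theorem 2.** *Fix $k\ge2$, the ratios $p_1:\ldots:p_k$, and $0<\varepsilon<1$. There is a randomized polynomial time $(0.61-\varepsilon)$-approximation for `Fair-Max-Agreement` whose output is exactly fair.*

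The ratio $1:1$ with $\varepsilon=0.001$ recovers [20, Theorem 3].

Let us describe the proof, ignoring small errors and the factor $1-P/n$. Scale the total weight to $1$ and let $L$ be half the signed weight matrix. We maximize $\langle L,Y\rangle-\frac\gamma2\|Y\|_F^2$ over positive semi-definite matrices $Y$ with diagonal at most $1$. Let $B$ be the maximizer and let $b=\langle L,B\rangle$. We use $B$ in two ways.

First, the penalty makes the entries of $B$ small on average. Hyperplane rounding of $B$ therefore splits every color nearly in half. This gives a nearly fair clustering of value $0.439(1+b)$.

Second, the optimality of $B$ gives a decomposition $L=\gamma B+R$ in which $R$ has SDP value at most $b$. Relaxing the $R$ part of the objective thus costs at most $b$. The part $\gamma B$ has entries of order $1/n^2$, as in a dense instance, and it can be linearized by guessing the clusters of a few vertices. This gives a nearly fair clustering of value $OPT-b$.

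Whatever $b$ is, the better of the two has value at least $0.61\cdot OPT$. Apart from the solvability of convex programs and elementary probability, the only result we use without proof is the Goemans–Williamson bound for a pair of vectors (Fact 3).

### 1.2 Related Work

Fair disagreement minimization in complete graphs was studied in [2, 3, 4], and its parameterized complexity in [10]. Schwartz and Zats [20] also prove that it is inapproximable in general graphs, and we do not revisit those reductions. For `Max-Agreement` without fairness constraints, García-Soriano and Miyauchi [14] recently obtained a factor of $0.7818$.

The usual approach to cardinality constraints is that of Raghavendra and Tan [19], which Makarychev, Pittu and Vakilian [17] extended to several constraints. It offers an alternative to Brownian rounding, but it also relies on the Lasserre hierarchy and on a computer-assisted bound. From [19] we take the principle that low average correlation makes the size of a rounded cut concentrate. We also take the repair step that moves vertices of low degree.

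The closest precedent for our second clustering is the work of Anderson, Hopkins, Rajaraman and Steurer [5]. They combine enumeration, a basic SDP and independent rounding, and they express the rounding loss as an inner product with a covariance matrix, as we do. They split the objective by eigenvalues, so their algorithm is efficient when the threshold rank is small. Our split comes from the penalized program and applies to every graph. Its remainder can be large, but in that case the first clustering is good. We are not aware of an earlier use of this trade-off. Splitting a matrix into a bounded part and a remainder by a least-squares argument is in the spirit of weak regularity [13].

The other ingredients are known. The sampling step is Maurey's argument [18], used algorithmically as in the exhaustive sampling of Arora, Karger and Karpinski [6] and in the work of Barman [9]. Merging clusters at random appears, for two clusters, in [11] and [20, Lemma 8]. The final step of taking the better of two clusterings follows [20], although our two clusterings are different.

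### 1.3 Preliminaries

We assume that $G$ has no loops and scale the weights so that $w(E)=1$. Thus every clustering has value in $[0,1]$. Running times omit polynomial factors in the bit length of the weights. We treat convex programs as exactly solvable, and Appendix A accounts for finite precision.

For matrices we write $\langle A,Y\rangle\triangleq\sum_{u,v}A_{uv}Y_{uv}$ and $\|Y\|_F^2\triangleq\langle Y,Y\rangle$. Let $L$ be the symmetric matrix with $L_{uv}=\pm w(u,v)/2$ for $(u,v)\in E^\pm$ and zeros elsewhere, and let

$$\mathcal K\triangleq\{Y\in\mathbb R^{V\times V}:\ Y\succeq0,\ \ Y_{uu}\le1\ \ \forall u\in V\}.$$

Every $Y\in\mathcal K$ has entries in $[-1,1]$, and so $\langle L,Y\rangle\le1$.

▶ **Fact 3** (Goemans and Williamson [15])**.** *A uniformly random hyperplane through the origin separates two unit vectors of inner product $\rho$ with probability $\arccos(\rho)/\pi$. Moreover, $\arccos(\rho)/\pi\ge0.439(1-\rho)$ for all $\rho\in[-1,1]$.*

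## 2 An Algorithm for Fair-Max-Agreement

The algorithm has two parameters: a fairness tolerance $0<\eta<1$, and an integer $r\ge20$ that bounds the number of clusters. Set

$$\sigma\triangleq\frac{\eta^2}{r},\qquad\gamma\triangleq\frac{2}{\sigma^2n^2},\qquad t\triangleq\left\lceil\frac{2r}{\sigma^2}\right\rceil.$$

Until the proof of Theorem 1 we assume that $m\ge2$ and $n\ge1/\sigma$. The following observation will give the fairness of both clusterings.

▶ **Observation 4.** *Let $(C_1,\ldots,C_l)$ be a random partition of $V$ into possibly empty parts. Suppose that there are integers $h_1,\ldots,h_l$ with $\mathbb E|C_j\cap V_i|=h_jp_i$ for all $i,j$, and that $\sum_{i,j}\mathrm{Var}(|C_j\cap V_i|)\le\sigma n^2$. Then with probability at least $1-1/r$ the non-empty parts form an $\eta$-fair clustering.*

**Proof.** We have $0\le h_j\le m$, and a part with $h_j=0$ is almost surely empty. By Chebyshev's inequality and a union bound, the probability that some count is more than $\eta n$ from its mean is at most $\sigma/\eta^2=1/r$. ◀

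### 2.1 The Penalized Relaxation

Let $B$ maximize the concave function $f(Y)\triangleq\langle L,Y\rangle-\frac\gamma2\|Y\|_F^2$ over $\mathcal K$, and define

$$b\triangleq\langle L,B\rangle,\qquad R\triangleq L-\gamma B.$$

Note that this program does not involve the colors. Each of our two clusterings uses one part of the next lemma.

▶ **Lemma 5.** *The following hold:*

1. $\|B\|_F\le\sigma n$.
2. $\langle R,Y\rangle\le b$ *for every* $Y\in\mathcal K$.

**Proof.** Since $f(B)\ge f(0)=0$, we have $\frac\gamma2\|B\|_F^2\le b\le1$, which is the first claim. The gradient of $f$ at $B$ is $R$, and $\mathcal K$ is convex. Optimality therefore gives $\langle R,Y-B\rangle\le0$ for every $Y\in\mathcal K$. Hence $\langle R,Y\rangle\le\langle R,B\rangle=b-\gamma\|B\|_F^2\le b$. ◀

### 2.2 Large $b$ – Hyperplane Rounding

▶ **Lemma 6.** *Given $B$, one can sample in polynomial time a clustering $\mathcal S$ with at most two clusters that is $\eta$-fair with probability at least $1-1/r$ and satisfies*
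$$\mathbb E[\mathrm{val}(\mathcal S)]\ge0.439\,(1-1/m)(1+b).$$

**Proof.** Raising the diagonal entries of $B$ to $1$ keeps it positive semi-definite. So there are unit vectors $\{\mathbf a_u\}_{u\in V}$ with $\mathbf a_u\cdot\mathbf a_v=B_{uv}$ for $u\ne v$. Let $\mathbf g$ be a standard Gaussian vector and let $H=\{u:\mathbf g\cdot\mathbf a_u>0\}$. To allow for odd $m$, form $S$ by keeping each vertex of $H$ independently with probability
$$\theta\triangleq\frac{2\lfloor m/2\rfloor}{m}\ge1-\frac1m.$$
The output is $\mathcal S=\{S,\overline S\}$.

Let us first bound the value. By Fact 3, a $-$ edge $(u,v)$ agrees with $\{H,\overline H\}$ with probability at least $0.439(1-B_{uv})$. A $+$ edge agrees with probability $\arccos(-B_{uv})/\pi\ge0.439(1+B_{uv})$. Summing over the edges, $\{H,\overline H\}$ has expected value at least $0.439(1+b)$.

When we pass from $H$ to $S$, an agreeing $-$ edge still agrees with probability $\theta$. By the symmetry $\mathbf g\mapsto-\mathbf g$, an agreeing $+$ edge is equally likely to lie in $H$ or in $\overline H$. It therefore still agrees with probability at least $(\theta^2+1)/2\ge\theta$. This proves the bound on the value.

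We turn to fairness. Each vertex lies in $S$ with probability $\theta/2$, so $\mathbb E|S\cap V_i|=\lfloor m/2\rfloor p_i$ and $\mathbb E|\overline S\cap V_i|=\lceil m/2\rceil p_i$. For $u\ne v$, Fact 3 and the same symmetry give $\Pr[u,v\in H]=\frac14+\frac{\arcsin B_{uv}}{2\pi}$. Since $|\arcsin\rho|\le\frac\pi2|\rho|$,

$$|\mathrm{Cov}(\mathbf 1_{u\in S},\mathbf 1_{v\in S})|=\theta^2\,\frac{|\arcsin B_{uv}|}{2\pi}\le\frac{|B_{uv}|}{4}.$$

By the Cauchy–Schwarz inequality, Lemma 5(1) and $n\ge1/\sigma$,

$$\sum_i\mathrm{Var}(|S\cap V_i|)\le\frac n4+\frac14\sum_{u\ne v}|B_{uv}|\le\frac{n+n\|B\|_F}{4}\le\frac{\sigma n^2}{2}.$$

The variances for $\overline S$ are the same, so Observation 4 applies. ◀

### 2.3 Small $b$ – Independent Rounding

Let $\mathcal H$ be the set of vectors $h\in\mathbb Z_{\ge0}^r$ with $\sum_jh_j=m$. For $h\in\mathcal H$, the fractional fair clusterings with sizes $h$ form the polytope

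$$\mathcal P_h\triangleq\Big\{x\in\mathbb R_{\ge0}^{V\times r}:\ \ \sum_{j=1}^r x_{uj}=1\ \ \forall u,\qquad\sum_{u\in V_i}x_{uj}=h_jp_i\ \ \forall i,j\Big\}.$$

*Independent rounding* of $x\in\mathcal P_h$ places each vertex $u$ in cluster $j$ with probability $x_{uj}$, independently of the other vertices. Distinct vertices $u,v$ then share a cluster with probability $(xx^T)_{uv}$, so the expected value is

$$F(x)\triangleq w(E^-)+\langle L,xx^T\rangle.$$

The variances of the color counts sum to $\sum_{u,j}x_{uj}(1-x_{uj})\le n\le\sigma n^2$. By Observation 4, the result is $\eta$-fair with probability at least $1-1/r$.

It remains to find a point $x$ with large $F(x)$. For $x,z\in\mathbb R^{V\times r}$ write $\langle x,z\rangle_B\triangleq\langle B,xz^T\rangle$ and $\|x\|_B^2\triangleq\langle x,x\rangle_B$. This symmetric bilinear form is positive semi-definite because $B\succeq0$. Let $\mathcal Z$ be the set of all matrices

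$$z=\frac nt\sum_{s=1}^te_{u_s}e_{j_s}^T,\qquad u_s\in V,\quad j_s\in\{1,\ldots,r\},$$

where $e_u$ and $e_j$ are standard basis vectors. The next lemma shows that one of these matrices is close to a nearly optimal solution.

▶ **Lemma 7.** *There exist $h^*\in\mathcal H$, $x^*\in\mathcal P_{h^*}$ and $z^*\in\mathcal Z$ such that $F(x^*)\ge OPT-1/r$ and $\gamma\|x^*-z^*\|_B^2\le1/r$.*

**Proof.** Give each cluster of an optimal fair clustering an independent uniform label in $\{1,\ldots,r\}$, and merge clusters with equal labels. The result is fair. No agreeing $+$ edge is lost, and an agreeing $-$ edge is lost with probability $1/r$. Hence some outcome has value at least $OPT-1/r$. Let $j(u)$ be the label of $u$ in this outcome, and let $x^*=\sum_ue_ue_{j(u)}^T$. Then $x^*\in\mathcal P_{h^*}$ for some $h^*\in\mathcal H$, and $F(x^*)\ge OPT-1/r$.

For a uniformly random vertex $u$, the matrix $y=n\,e_ue_{j(u)}^T$ has mean $x^*$ and satisfies $\|y\|_B^2=n^2B_{uu}\le n^2$. The average $z$ of $t$ independent copies of $y$ lies in $\mathcal Z$, and

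$$\gamma\,\mathbb E\|z-x^*\|_B^2=\frac\gamma t\left(\mathbb E\|y\|_B^2-\|x^*\|_B^2\right)\le\frac{\gamma n^2}{t}\le\frac1r.$$

Some outcome $z^*$ therefore satisfies the required bound. ◀

For every pair $(h,z)\in\mathcal H\times\mathcal Z$ we solve the following program in the variables $x$ and $X$, where $X\in\mathbb R^{V\times V}$ is symmetric:

$$\begin{array}{lll}\max&\Phi_z(x,X)\triangleq w(E^-)+\langle R,X\rangle+\gamma\left(2\langle x,z\rangle_B-\|z\|_B^2\right)&\\[2pt] \text{s.t.}&x\in\mathcal P_h&\\ &X\succeq xx^T&\\ &X_{uu}\le1&\forall u\in V\end{array}$$

This is a semi-definite program of polynomial size. Indeed, the objective is affine, and $X\succeq xx^T$ is equivalent to $\left(\begin{smallmatrix}I_r&x^T\\x&X\end{smallmatrix}\right)\succeq0$. Among all these programs, choose one with the largest optimum. Let $(\hat h,\hat z)$ be its pair and $(\hat x,\hat X)$ an optimal solution.

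▶ **Lemma 8.** $F(\hat x)\ge OPT-b-2/r$.

**Proof.** Expanding $\|x-z\|_B^2$ and using $L=R+\gamma B$ gives the identity

$$\Phi_z(x,X)=F(x)+\langle R,X-xx^T\rangle-\gamma\|x-z\|_B^2.$$

The constraints imply $\hat X-\hat x\hat x^T\in\mathcal K$. By Lemma 5(2), it follows that $\Phi_{\hat z}(\hat x,\hat X)\le F(\hat x)+b$. On the other hand, take $h^*,x^*,z^*$ from Lemma 7. The point $(x^*,x^*x^{*T})$ is feasible for the pair $(h^*,z^*)$, and therefore

$$F(\hat x)+b\ \ge\ \Phi_{\hat z}(\hat x,\hat X)\ \ge\ \Phi_{z^*}(x^*,x^*x^{*T})\ =\ F(x^*)-\gamma\|x^*-z^*\|_B^2\ \ge\ OPT-\frac2r.$$

This proves the lemma. ◀

### 2.4 Combining the Two Clusterings

Algorithm 1 runs both roundings repeatedly and keeps the best $\eta$-fair outcome.

**Algorithm 1** Best of Hyperplane and Independent Rounding.

```
Input: G = (V_1 ∪ ... ∪ V_k, E⁺ ∪ E⁻), w, {p_i}, η, r;
Compute B (Section 2.1) and then x̂ (Section 2.3);
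𝓕 ← { {V} };
repeat rn times
    Sample a clustering from B as in Lemma 6;
    Sample a clustering from x̂ by independent rounding;
    Add to 𝓕 each of these two clusterings that is η-fair;
end
return a clustering of largest value in 𝓕;
```

▶ **Lemma 9.** *Suppose that $m\ge2$ and $n\ge r/\eta^2$. Algorithm 1 runs in time $n^{\mathrm{poly}(r/\eta)}$ and returns an $\eta$-fair clustering with at most $r$ clusters. In expectation, and also with probability at least $1-e^{-n}$, its value is at least*
$$0.305\,(1-1/m)(1+OPT)-3/r.$$

**Proof.** There are at most $(m+1)^r(nr)^t$ pairs $(h,z)$, which gives the running time. The clustering $\{V\}$ is fair, so the output is always $\eta$-fair. It has at most $r$ clusters by construction.

Let $\lambda=1-1/m$. Let $Z\in[0,1]$ be the largest value of an $\eta$-fair clustering sampled in a given iteration, with $Z=0$ if there is none. Each sample is rejected with probability at most $1/r$ and has value at most $1$. Thus Lemmas 6 and 8 give

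$$\mathbb E[Z]\ge0.439\,\lambda(1+b)-\frac1r\qquad\text{and}\qquad\mathbb E[Z]\ge\lambda\,\mathbb E[Z]\ge\lambda(OPT-b)-\frac3r.\tag{1}$$

Add $0.439$ times the second inequality to the first, so that $b$ cancels. Dividing by $1.439$ yields

$$\mathbb E[Z]\ge0.305\,\lambda(1+OPT)-\frac2r.\tag{2}$$

This proves the bound in expectation. Since $Z\in[0,1]$, we have $\Pr[Z\ge\mathbb E[Z]-1/r]\ge1/r$. This event fails in all $rn$ independent iterations with probability at most $(1-1/r)^{rn}\le e^{-n}$. ◀

**Proof of Theorem 1.** The assumption $0<\varepsilon<1-P/n$ implies $m\ge2$, so $\lambda=1-1/m=1-P/n$ is at least $1/2$. Take $\eta=\varepsilon$ and $r=\lceil20/\varepsilon\rceil$. If $n<r/\eta^2$, exhaustive search finds an optimal fair clustering in time $n^{O(n)}\le n^{\mathrm{poly}(1/\varepsilon)}$.

Otherwise we run Algorithm 1. Since $\lambda\ge1/2$, $OPT\le1$ and $6/r<0.305$, the bound of Lemma 9 is at least

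$$\lambda\left(0.305\cdot OPT+\Big(0.305-\frac6r\Big)\right)\ \ge\ \lambda\Big(0.61-\frac6r\Big)OPT\ \ge\ (0.61-\varepsilon)\Big(1-\frac Pn\Big)OPT.$$

This proves the theorem. ◀

## 3 Exact Fairness for Fixed Ratios

When the ratios are fixed and $\eta$ is small, the largest cluster contains many vertices of every color. We use a few of them to make the other clusters fair.

**Proof of Theorem 2.** Take $r=\lceil20/\varepsilon\rceil$ and $\eta=1/(12r^3P^2)$, both of which are constants. If $n<r/\eta^2$ we use exhaustive search. Otherwise $m\ge r$ and $\eta n\ge1$, and we run Algorithm 1. Let $C_1,\ldots,C_l$ be its clusters, where $l\le r$ and $C_1$ is the largest. Let $h_1,\ldots,h_l$ be integers witnessing $\eta$-fairness.

We have $n/r\le|C_1|\le P(h_1+\eta n)$. Hence, for every color $i$,

$$|C_1\cap V_i|\ge h_1-\eta n\ge\frac{n}{rP}-2\eta n\ge\frac{n}{2rP}.$$

For each $j\ge2$ and each color $i$, move vertices from $C_1\cap V_i$ to $C_j$ until $C_j$ has exactly $(h_j+\lceil\eta n\rceil)p_i$ vertices of that color. The number needed is between $0$ and $\lceil\eta n\rceil p_i+\eta n\le3P\eta n$. In total we take at most $3rP\eta n=n/(4r^2P)$ vertices from $C_1\cap V_i$, which is at most a $1/(2r)$ fraction of that set. Now $C_2,\ldots,C_l$ are fair. Since $V$ is fair, so is what remains of $C_1$.

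In each set $C_1\cap V_i$ we choose the moved vertices to be those of smallest weighted degree. The weighted degrees of $G$ sum to $2$, so the moved vertices have total degree at most $1/r$. The value therefore drops by at most $1/r$. By Lemma 9, $m\ge r$ and $OPT\le1$, the final value is at least

$$0.305\Big(1-\frac1r\Big)(1+OPT)-\frac4r\ \ge\ 0.305\cdot OPT+\Big(0.305-\frac5r\Big)\ \ge\ (0.61-\varepsilon)\,OPT,$$

both in expectation and with probability at least $1-e^{-n}$. ◀

## A Solving the Convex Programs

All our feasible regions are bounded and have explicit interior points relative to their linear equations. For $\mathcal K$ we take $I/2$. For the program of a pair $(h,z)$, we first delete the columns with $h_j=0$. If one column remains, the feasible region is a single point. Otherwise we take $x_{uj}=h_j/m$ and $X=xx^T+I/(2m)$, which satisfies every inequality with slack at least $1/(2m)$. Hence the ellipsoid method [16] finds, in polynomial time, feasible points whose values are within $\xi=n^{-8}$ of optimal.

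Let $B'$ be such a point for $f$, replaced by $0$ if $f(B')<0$. Then $f(B')\ge0$, so Lemma 5(1) holds for $B'$ with the same proof. Strong concavity gives $\frac\gamma2\|B'-B\|_F^2\le f(B)-f(B')\le\xi$, and so $\|B'-B\|_F\le n\sqrt\xi$. We have $\gamma\le2$, $\|L\|_F\le1$, and $\|Y\|_F\le n$ for $Y\in\mathcal K$. Therefore Lemma 5(2), with $b$ and $R$ defined from $B'$, holds up to an additive error of $3n^2\sqrt\xi$.

Lemmas 6 and 7 hold unchanged for $B'$. Lemma 8 loses at most $3n^2\sqrt\xi+\xi\le1/r$, since $n\ge r\ge20$. The term $3/r$ in (1) thus becomes $4/r$. As $(1+4\cdot0.439)/1.439<2$, inequality (2) still holds, and so do both theorems.
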